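\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A one-mode proof of the error bound for the sequential multilinear
Nystr\"om algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the deterministic error bound of Bucci and Hashemi
for the sequential multilinear Nystr\"om algorithm, with the same hypothesis
and the same constants. We read the algorithm as a single matrix reconstruction
from an inexact sketch, where the inexactness is the algorithm's own error on
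the remaining modes. The bound then follows by induction from a two-term matrix
identity, without products of projections or Kronecker products. The same
induction bounds the expected error for Gaussian sketchings.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a tensor $\cA\in\R^{n_1\times\dots\times n_d}$, a Tucker approximation
consists of a small core $\mathcal{C}\in\R^{r_1\times\dots\times r_d}$ and one
matrix $F_k\in\R^{n_k\times r_k}$ for each mode, chosen so that
\[
\cA\approx\hA=\mathcal{C}\times_1F_1\times_2\dots\times_dF_d
=:\mathcal{C}\times_{k=1}^dF_k .
\]
The notation is explained in Section~\ref{sec:prelim}.

The sequential multilinear Nystr\"om algorithm (SMLN) of Bucci and Hashemi
\cite{BH} finds such an approximation in one pass over $\cA$. It descends from
the generalized Nystr\"om method (GN) for matrices \cite{TYUC,Nak} and from its
multilinear versions \cite{Sun,BR}. Our subject is the error bound
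\cite[Theorem~1]{BH}. Its original proof follows \cite{BR}: it writes $\hA$ as
the image of $\cA$ under $d$ oblique projections, telescopes, and estimates
each difference through Kronecker products. The analyses of streaming
approximation for tensor trains \cite{KVV} and tree tensor networks \cite{BV}
also start from a product of projections.

We examine only the first mode, and treat everything the algorithm does
afterwards as noise in the first sketch. That noise is itself an SMLN error,
with one mode fewer to compress.

Both ingredients have precedents. Proceeding one mode at a time is familiar
from the analyses of TT-SVD \cite{Ose}, ST-HOSVD \cite{VVM} and, closest to our
setting, RTSMS \cite{HN}, which also passes a sketched tensor to the next step.
Splitting a least-squares reconstruction error into an approximation term and a
noise term is standard in generalized sampling \cite{AHP,BGM}. Our contribution
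is to show that these two ideas alone give the bound of \cite{BH} exactly.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms,
and $\dagger$ for the Moore--Penrose inverse. The \emph{mode-$k$ matricization}
$\cA_k$ has the mode-$k$ fibers of $\cA$ as its columns, so
$\|\cA_k\|_F=\|\cA\|_F$. The \emph{mode-$k$ product} is defined by
$(\cA\times_kZ)_k=Z\cA_k$. Products along distinct modes commute.

All QR factorizations are economy-size. If $Q$ has orthonormal columns, then
$Q_\perp$ completes it to a square orthogonal matrix, and
$\|(I-QQ^T)M\|_F=\|Q_\perp^TM\|_F$. We also use the inequality
$\|ZM\|_F\le\|Z\|_2\|M\|_F$ and the QR formula for least squares,
\begin{equation}\label{eq:ls}
(UT)^\dagger=T^{-1}U^T\qquad\text{if $U^TU=I$ and $T$ is invertible.}
\end{equation}

\section{Sequential Multilinear Nystr\"om (SMLN)}\label{sec:smln}

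Algorithm~\ref{alg:smln} restates \cite[Algorithm~1]{BH}. It compresses $j\le d$
modes and skips the others. We number the modes in the order in which they are
processed. This loses no generality: renumbering only permutes the columns of
$M_k$ and, correspondingly, the rows of $X_k$.

\begin{algorithm}[H]
\caption{SMLN \cite{BH}}\label{alg:smln}
\textbf{Input}\quad Tensor $\cA$ and, for $k=1,\dots,j$, sketchings $X_k$ with
$r_k$ columns and $Y_k\in\R^{n_k\times(r_k+\ell_k)}$.\\
\textbf{Output}\quad Tucker approximant $\hA$.\\[1mm]
\hspace*{8mm}Set $\cG=\cA$.\\
\hspace*{8mm}\textbf{for} $k=1,\dots,j$\\
\hspace*{16mm}Let $M_k=\cG_k$, and let $Y_k^TM_kX_k=U_kS_k$ be a QR
factorization.\\
\hspace*{16mm}Set $F_k=M_kX_kS_k^{-1}$, and replace $\cG$ by
$\cG\times_kY_k^T$.\\
\hspace*{8mm}\textbf{end}\\
\hspace*{8mm}Return $\hA=(\cG\times_{k=1}^jU_k^T)\times_{k=1}^jF_k$.
\end{algorithm}

Thus $M_k=(\cA\times_{i=1}^{k-1}Y_i^T)_k$, which is the matrix denoted by
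$\cA_k(I\otimes Y_{\otimes_{<k}})$ in \cite{BH}. All sketches are linear in
$\cA$, so the streaming implementation in \cite[Section~4]{BH} has the same
output.

After its first pass, the loop works only on $\cB:=\cA\times_1Y_1^T$. Passes
$2,\dots,j$ are therefore a run of SMLN on $\cB$ in which mode $1$ is skipped.
If $\hB$ is the output of that run, the last line of the algorithm says that
\begin{equation}\label{eq:rec}
\hA=\hB\times_1F_1U_1^T .
\end{equation}
With $\cB$ in place of $\hB$, this would be the GN approximant of the matrix
$\cA_1$.

\section{Analysis of SMLN}\label{sec:analysis}

For $j=d$, the following statement is \cite[Theorem~1]{BH}.

\begin{theorem}\label{thm:main}
Let $\hA$ be the output of Algorithm~\ref{alg:smln}. For $k=1,\dots,j$, suppose
that $Y_k^TM_kX_k$ has full column rank, and let $M_kX_k=Q_kR_k$ be a QR
factorization. Then
\begin{equation}\label{eq:main}
\|\cA-\hA\|_F\le\sum_{k=1}^j\|Q_{k\perp}^TM_k\|_F\,
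\|I-Q_k(Y_k^TQ_k)^\dagger Y_k^T\|_2\prod_{i=1}^{k-1}\|(Y_i^TQ_i)^\dagger\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $j$. If $j=0$, then $\hA=\cA$. Let $j\ge1$, drop the
subscript $1$ from $Y,Q,R,U,S,F$, and put $W=Q(Y^TQ)^\dagger$. By the rank
hypothesis $R$ and $S$ are invertible, and $Y^TQ=U(SR^{-1})$. So \eqref{eq:ls}
gives $W=QRS^{-1}U^T=FU^T$ and $WY^TQ=Q$. Since $\cB_1=Y^T\cA_1$, and
$\hA_1=W\hB_1$ by \eqref{eq:rec}, we have
\begin{equation}\label{eq:split}
\cA_1-\hA_1=(I-WY^T)\cA_1+W(\cB_1-\hB_1).
\end{equation}
The matrix $I-WY^T$ annihilates $Q$, so on the right we may replace $\cA_1$ by
$(I-QQ^T)\cA_1$. Taking norms,
\begin{equation}\label{eq:step}
\|\cA-\hA\|_F\le\|Q_\perp^T\cA_1\|_F\,\|I-WY^T\|_2
+\|(Y^TQ)^\dagger\|_2\,\|\cB-\hB\|_F .
\end{equation}
The first term is the summand $k=1$ of \eqref{eq:main}. The run on $\cB$
compresses $j-1$ modes with the same $M_k,Q_k,Y_k$, so by the induction
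hypothesis the second term is at most the sum of the summands $k=2,\dots,j$.
\end{proof}

The step that inserts $I-QQ^T$ is the usual one for GN and also appears in
\cite{BH}, as does the matrix $W$. The saving is in the multilinear part of the
argument. To reach the $k$th summand, \cite{BH} expresses the output through
projections $P_1,\dots,P_d$, telescopes, matricizes the $k$th difference with
the factor $I\otimes P_{k-1}^T\otimes\dots\otimes P_1^T$, splits this factor
into two Kronecker products, and computes the spectral norm of one of them.
These steps serve to recover the sketched matrix $M_k$ from a full-size tensor.
In \eqref{eq:rec} the sketch is never lifted back to full size before it is
analyzed, so none of them is needed. Unrolling \eqref{eq:split} would give the
same summands, but the proof never has to form them.

Inequality \eqref{eq:step} also uses nothing about how $\hB$ was obtained. For
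example, suppose that the final sketch $\cG$ is replaced by $\cG+\Delta$, as a
result of truncation or of storage in low precision. Only the base case
changes, and \eqref{eq:main} gains the single term
$\|\Delta\|_F\prod_{i=1}^j\|(Y_i^TQ_i)^\dagger\|_2$.

\subsection{Application to Gaussian sketchings}

Bucci and Hashemi point out that \eqref{eq:main} depends on the singular values
of $M_k$ rather than those of $\cA_k$, and they relate this to a question about
Kronecker embeddings. For the expected error with Gaussian sketchings, the
induction avoids that question, because it meets one $Y_k$ at a time. Bounds in
expectation for related algorithms appear in \cite{Sun,KVV,BV,HN}. This
subsection is not needed for Theorem~\ref{thm:main}.

Fix integers $1\le\rho_k\le r_k-2$ and $\ell_k\ge2$. Let $\tau_k(\cA)$ be the
Frobenius distance from $\cA_k$ to the matrices of rank at most $\rho_k$, and
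put
\[
c_k=\sqrt{\Bigl(1+\frac{r_k}{\ell_k-1}\Bigr)
\Bigl(1+\frac{\rho_k}{r_k-\rho_k-1}\Bigr)},\qquad
\gamma_k=\frac{e\,(r_k+\ell_k)}{\sqrt{\ell_k^2-1}} .
\]
We quote two results. First, if $X_1$ and $Y_1$ are independent standard
Gaussian matrices, then by \cite[Theorem~4.3]{TYUC} the GN error satisfies
\begin{equation}\label{eq:gn}
\E\|(I-Q_1(Y_1^TQ_1)^\dagger Y_1^T)\cA_1\|_F^2\le c_1^2\,\tau_1(\cA)^2 .
\end{equation}
Second, let $G$ be a standard Gaussian $(r+\ell)\times r$ matrix with
$r,\ell\ge2$, and let $a=e\sqrt{r+\ell}/(\ell+1)$. Then
$\mathbb{P}\{\|G^\dagger\|_2\ge t\}\le(a/t)^{\ell+1}$ for all $t>0$, by
\cite[Proposition~A.3]{HMT}. Integrating,
\begin{equation}\label{eq:pinv}
\E\|G^\dagger\|_2^2\le a^2+\int_a^\infty2t\,(a/t)^{\ell+1}\,dt
=\frac{e^2(r+\ell)}{\ell^2-1}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Let all $X_k$ and $Y_k$ be independent standard Gaussian matrices, and suppose
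that the rank hypothesis of Theorem~\ref{thm:main} holds almost surely. Then
\[
\E\|\cA-\hA\|_F\le\sum_{k=1}^jc_k\,\tau_k(\cA)\prod_{i=1}^{k-1}\gamma_i .
\]
\end{theorem}

\begin{proof}
We again use induction on $j$, the case $j=0$ being trivial. Put
$\beta=\|(Y_1^TQ_1)^\dagger\|_2$. For almost every $(X_1,Y_1)$, the induction
hypothesis applies to $\cB$ conditionally on $(X_1,Y_1)$. Hence
\eqref{eq:split} and \eqref{eq:gn} give
\[
\E\|\cA-\hA\|_F\le c_1\tau_1(\cA)
+\sum_{k=2}^jc_k\,\E[\beta\,\tau_k(\cB)]\prod_{i=2}^{k-1}\gamma_i .
\]
Fix $k\ge2$, and choose a tensor $\mathcal{N}$ with
$\|\mathcal{N}\|_F=\tau_k(\cA)$ and
$\operatorname{rank}(\cA-\mathcal{N})_k\le\rho_k$. A mode-$1$ product cannot
increase this rank, so $\tau_k(\cB)\le\|Y_1^T\mathcal{N}_1\|_F$. Therefore
$\E[\tau_k(\cB)^2]\le(r_1+\ell_1)\tau_k(\cA)^2$. Since $Q_1$ is independent of
$Y_1$, the matrix $Y_1^TQ_1$ is standard Gaussian, and \eqref{eq:pinv} bounds
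$\E[\beta^2]$. The Cauchy--Schwarz inequality now yields
$\E[\beta\,\tau_k(\cB)]\le\gamma_1\tau_k(\cA)$, which completes the induction.
\end{proof}

The constants grow geometrically with the number of compressed modes, but they
do not depend on $n_1,\dots,n_d$.

\end{document}
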